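\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}

\title{The Number of Classes Needed to Fit a Misspecified Blockmodel in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi's semidefinite program estimates a network of average degree $d$ as well as the best labelling of a given $K$-class blockmodel, up to excess Kullback--Leibler risk $O(d^{-1/2})$. Its output is not a blockmodel. We ask how many classes a polynomial-time estimator needs if it must return one. When the edge odds of the given model are within a constant factor of the density, $2^{O(K)}\log(1/\epsilon)$ classes suffice for excess risk $\epsilon+O(\sqrt{K/d})$. Under the Barak--Kindler--Steurer hypothesis on random constraint satisfaction, order $2^{\Omega(K)}\log(1/\epsilon)$ classes are necessary in the worst case, for every fixed $K\ge4$ and small fixed $\epsilon$. Under that hypothesis, Choi's rate therefore costs order $2^{\Theta(K)}\log d$ classes at large constant degree. Under the planted clique conjecture, order $\log d$ classes are also necessary at polynomial degree, already for $K=3$. Finally, an unconditional example with $K\ge48$ shows that rounding Choi's own estimate without losing its accuracy can require $d^{\Omega(K)}$ classes.
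\end{abstract}

\section{Introduction}

A stochastic blockmodel \cite{HLL} summarizes a network by a partition of its nodes and a table of connection probabilities. The summary is useful even when no blockmodel generated the data, much as a histogram is useful for a smooth density \cite{OW}. Its usefulness depends on the number of classes being small.

Choi \cite{Choi} gave an efficient method for this misspecified setting. Given a $K\times K$ table $\hat\theta$, his semidefinite program produces an estimate whose risk exceeds that of the best labelling by $O_P(d^{-1/2})$, where $d$ is the average degree. The guarantee places no structural condition on the network, and it remains informative at bounded degree. However, the estimate assigns a value to each pair of nodes separately, and the guarantee does not apply to any partition derived from it.

We study how far this oracle inequality can be improved toward an actual blockmodel. Under Choi's conditions, we show that it is attained in polynomial time by a blockmodel with $2^{O(K)}\log d$ classes. Our main result is a conditional lower bound of the same form. If random constraint satisfaction is hard in the sense of \cite{BKS}, then for $K\ge4$ and large constant $d$, the product of an exponential in $K$ and a logarithm in $d$ is necessary. In particular, there is a fixed four-class model against which no bounded number of classes gives vanishing excess risk in polynomial time. At polynomial degree we obtain the logarithm from the planted clique conjecture. We also show, without any conjecture, that an accuracy-preserving rounding of Choi's estimate cannot give our upper bound.

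Section \ref{s:form} describes the problem and the estimator, and Section \ref{s:conv} states the results. Section \ref{s:ex} constructs the networks behind the lower bounds. The appendices give the proofs.

\section{Problem Formulation}\label{s:form}

\subsection{Preliminary Notation}

For $Y\in\mathbb R^{n\times n}$, write $\|Y\|=\|Y\|_F/n$ for the root mean square entry, $\|Y\|_\infty$ for the largest absolute entry, and $\|Y\|_*$ for the trace norm. The norm $\gamma_2(Y)$ is the least $\lambda$ such that $Y_{ij}=\lambda\ip{u_i,v_j}$ for some vectors $u_i,v_j$ of length at most one. A matrix \emph{has $L$ classes} if $Y_{ij}=B_{z_iz_j}$ for some $z\in[L]^n$ and symmetric $B$; classes may be empty. A \emph{blockmodel} is such a matrix with entries in $[0,1]$. We write $KL(p,p')$ for the divergence between Bernoulli laws and $I(a;b)$ for mutual information.

\subsection{Generative Model}

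Let $P\in[0,1]^{n\times n}$ be symmetric with zero diagonal. We observe a symmetric $A$ with zero diagonal and independent entries $A_{ij}\sim\operatorname{Bernoulli}(P_{ij})$ for $i<j$. Let $\rho$ be the density scale of Assumption \ref{a:rho} below, and put $d=n\rho$. The risk of an estimate $Q$, and the oracle risk of a symmetric table $\hat\theta\in[0,1]^{K\times K}$, are
\[
R(Q)=\frac1{n^2\rho}\sum_{i,j}KL(P_{ij},Q_{ij}),\qquad
R^*(\hat\theta)=\min_{z\in[K]^n}R\big((\hat\theta_{z_iz_j})_{i,j}\big).
\]

\subsection{Semidefinite Program}

Let $\mathcal X$ be the set of positive semidefinite, entrywise nonnegative $nK\times nK$ matrices whose $K\times K$ blocks $X^{(ij)}$ each sum to one. The program of \cite{Choi} is
\begin{equation}\label{e:sdp}
\max_{X\in\mathcal X}\ \sum_{i,j}\sum_{a,b}X^{(ij)}_{ab}\big[A_{ij}\log\hat\theta_{ab}+(1-A_{ij})\log(1-\hat\theta_{ab})\big].
\end{equation}
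Given a solution $\hat X$, the estimate $\tilde P_{ij}$ equals $\hat\theta_{ab}$ with probability $\hat X^{(ij)}_{ab}$, independently over pairs. Under Assumptions \ref{a:rho} and \ref{a:theta}, the proof of \cite[Theorem 1]{Choi}, through its Lemmas 2 and 4, gives
\begin{align}
R(\tilde P)&\le\min_{X\in\mathcal X}\frac1{n^2\rho}\sum_{i,j,a,b}X^{(ij)}_{ab}KL(P_{ij},\hat\theta_{ab})+O_P(d^{-1/2})\label{e:choi1}\\
&\le R^*(\hat\theta)+O_P(d^{-1/2}).\label{e:choi2}
\end{align}
The constants depend only on $K$ and on the constant $c$ in those assumptions.

\subsection{Blockmodel Estimation}\label{s:alg}

Our estimator uses two known polynomial-time routines.
\begin{itemize}
\item \emph{Sign rounding} \cite{Kri,AN}. Given vectors $u_i,v_j$ of length at most one, one can sample $\sigma,\tau\in\{\pm1\}^n$ with $\E\sigma_i\tau_j=\ip{u_i,v_j}/2$ for all $i,j$. Krivine's factor is $\frac2\pi\log(1+\sqrt2)>\frac12$, and the stated form follows by shrinking the vectors and padding them to unit length.
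\item \emph{Approximate $K$-means} \cite{KMN}. One can partition $n$ points into $K$ clusters with cost at most an absolute constant $C_{\rm km}$ times the optimum.
\end{itemize}

A symmetric matrix $Y$ represents the probabilities $Q(Y)_{ij}=\rho e^{Y_{ij}}/(1+\rho e^{Y_{ij}})$. Up to an additive constant, its normalized log likelihood is
\[
\ell_A(Y)=\frac1{n^2}\sum_{i,j}\Big[\frac{A_{ij}}\rho Y_{ij}-\psi(Y_{ij})\Big],\qquad \psi(y)=\frac{\log(1+\rho e^y)}\rho .
\]
Given $\epsilon\in[1/n,1/2]$, set
\begin{gather*}
\beta=\max(1,\log c),\qquad \kappa=\frac{e^{-\beta}}{(1+e^\beta)^2},\qquad C_0=1+2\sqrt{C_{\rm km}},\\
\Lambda=2\beta\sqrt K,\qquad s=\lceil3200e^\beta C_0^2K/\kappa\rceil,\qquad T=\lceil\log_2(1/\epsilon)\rceil.
\end{gather*}
Start from $Y^0=0$, and perform the following steps for $t=0,\dots,T$.

\begin{enumerate}
\item \emph{Fit.} Let $\hat Y^t$ maximize $\ell_A(Y)$ over symmetric $Y$ subject to
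\begin{equation}\label{e:prog}
\|Y\|_\infty\le\beta,\qquad \gamma_2(Y-Y^t)\le\Lambda,\qquad \|Y-Y^t\|_*\le n2^{-t}\Lambda .
\end{equation}

\item \emph{Round.} Put $Z=\hat Y^t-Y^t$. Its eigendecomposition gives $Z_{ij}=\ip{U_i,V_j}$ with $|U_i|=|V_i|$ and $\sum_i|U_i|^2=\|Z\|_*$. Let $h_i$ be the least nonnegative integer with $|U_i|^2\le4^{h_i}2^{-t}\Lambda$. Sign rounding then provides two laws for $(\sigma,\tau)$:
\[
\text{(I)}\quad\E\sigma_i\tau_j=\frac{Z_{ij}}{2\Lambda2^{h_i+h_j-t}},\qquad\qquad
\text{(II)}\quad\E\sigma_i\tau_j=\frac{Z_{ij}}{2\Lambda}.
\]
Take $s$ independent samples from each law, and form the candidate
\begin{equation}\label{e:round}
Y'_{ij}=Y^t_{ij}+\Lambda\min(1,2^{h_i+h_j-t})\cdot\frac1s\sum_{l=1}^s(\sigma^l_i\tau^l_j+\sigma^l_j\tau^l_i).
\end{equation}
Entry $(i,j)$ uses the samples from (I) if $h_i+h_j<t$, and those from (II) otherwise. Draw $\lceil16\Lambda n^3\rceil$ independent candidates in this way.

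\item \emph{Recentre.} Cluster the rows of $\hat Y^t$ by approximate $K$-means. Let $Y^{t+1}$ be the $K$-class matrix obtained by averaging $\hat Y^t$ over the resulting blocks.
\end{enumerate}
The estimate is $\hat Q=Q(Y')$, where $Y'$ has the largest $\ell_A$ among all candidates.

Step 1 maximizes a concave function under semidefinite constraints. We treat it and the factorizations as exact. The proof leaves $\epsilon/2$ unused, which absorbs inverse-polynomial numerical errors.

\subsection{Discussion}

\paragraph{Related Work}
For correctly specified models, label recovery is now understood far beyond \cite{Choi}. Semidefinite programs attain optimal thresholds and exponents for community detection \cite{PW,FC}, and likelihood methods do so for general blockmodels \cite{LWY}. These results do not concern misspecification. Oracle inequalities for blockmodel approximation are known for estimators that search over all partitions \cite{KTV}.

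The closest efficient methods come from approximation algorithms. Weak regularity \cite{FK,AN} and the folding of semidefinite solutions \cite{RS} reach error $\epsilon$ with a number of classes exponential in a power of $1/\epsilon$. Approximation schemes for dense instances keep $K$ classes, but take time exponential in $\epsilon^{-2}$ \cite{MS,Yar}. At $\epsilon=d^{-1/2}$, these costs are exponential in a power of $d$. For $K$-means, greedy methods reach ratio $1+\epsilon$ with $O(K\log(1/\epsilon))$ centres, in time $n^{O(1/\epsilon)}$ \cite{HT}. We know of no earlier polynomial-time bound for blockmodels that is logarithmic in $1/\epsilon$, and of no earlier lower bound that excludes every constant number of classes.

Several ingredients are borrowed. Averaging independent roundings is Maurey's method \cite{Pis}, and the norms in \eqref{e:prog} are standard surrogates for rank \cite{SS}. Our passage from $A$ to $P$ follows \cite{GV,Choi}. Deriving hardness from the incidence graph of a random formula is due to Feige \cite{Fei}. Spreading a planted clique by Hadamard matrices is related to the reflection cloning of \cite{BBH}. A logarithmic loss caused by vectors with many scales also occurs in \cite{BL}.

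\section{Convergence Analysis and Lower Bounds}\label{s:conv}

\subsection{Preliminaries}

In the lower bounds, $\rho=\rho_n$ is a rational sequence computable in time polynomial in $n$. An estimator receives $(A,\hat\theta,\rho)$ and may be randomized. It \emph{attains accuracy $\epsilon$ with $L$ classes} on a family of pairs $(P,\hat\theta)$ if the following holds for all large $n$ and every pair in the family: with probability at least $1/2$, it returns a blockmodel $Q$ with $L$ classes and
\[
R(Q)\le R^*(\hat\theta)+\epsilon .
\]
The table of $Q$ is unrestricted.

\subsection{Assumptions}

The first two assumptions are those of \cite[Theorem 1]{Choi}, up to constants. There $\rho$ is the expected density itself, which $\hat\theta$ reveals to within a constant factor. Throughout, $c\ge1$ is fixed.

\begin{assumption}\label{a:rho}
The known number $\rho$ lies in $[1/n,1/2]$, and the average off-diagonal entry of $P$ lies in $[\rho/c,c\rho]$.
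\end{assumption}

\begin{assumption}\label{a:theta}
All odds $\hat\theta_{ab}/(1-\hat\theta_{ab})$ lie in $[\rho/c,c\rho]$.
\end{assumption}

The next two assumptions are unproved complexity hypotheses, and each is used for one lower bound.

A \emph{Hadamard constraint} of order $r$ is a tuple of literals $(\lambda_t)$ indexed by $t\in\mathbb F_2^r\setminus\{0\}$. An assignment $x$ of signs to the variables satisfies it if, for some $g\in\mathbb F_2^r$, we have $x(\lambda_t)=(-1)^{g\cdot t}$ for all $t$. An instance has $N$ variables and $\Delta N$ constraints. In a \emph{random} instance, all literals are independent and uniform.

\begin{assumption}[random constraint satisfaction]\label{a:csp}
Fix any integers $r\ge2$ and $\Delta\ge1$. No randomized polynomial-time test, with error probability $o(1)$ as $N\to\infty$, both rejects a random instance and accepts every instance in which at least half of the constraints can be satisfied.
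\end{assumption}

The uniform law on the satisfying patterns is unbiased and pairwise independent. Assumption \ref{a:csp} is thus a special case of the hypothesis of Barak, Kindler and Steurer \cite{BKS}, taken for randomized algorithms. That hypothesis extends Feige's \cite{Fei}, and asserts hardness even with one half replaced by any constant below one. The corresponding lower bound for the sum-of-squares hierarchy is proved up to degree linear in $N$ \cite{KMOW}.

\begin{assumption}[planted clique; see \cite{BBH}]\label{a:pc}
For any sequence $k=o(\sqrt N)$, no randomized polynomial-time test, given $k$, distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a uniformly planted $k$-clique, with error probability $o(1)$.
\end{assumption}

\subsection{Results}

Theorem \ref{t:up} is the upper bound. It needs no entrywise bound on $P/\rho$, and it compares one estimate with all admissible tables at once.

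\begin{theorem}\label{t:up}
Let Assumption \ref{a:rho} hold, and let $K\le n$ and $\epsilon\in[1/n,1/2]$. The estimate $\hat Q$ is computed in time polynomial in $n$, and is a blockmodel with at most $2^{CK}\log(1/\epsilon)$ classes. With probability at least $1-2e^{-n}$,
\[
R(\hat Q)\le R^*(\hat\theta)+\epsilon+C\sqrt{K/d}
\]
for every $K\times K$ table $\hat\theta$ satisfying Assumption \ref{a:theta}. Here $C$ depends only on $c$.
\end{theorem}

Theorem \ref{t:csp} matches this number of classes, apart from the leading constant and the constant in the exponent. In it and in the two theorems that follow, Assumptions \ref{a:rho} and \ref{a:theta} hold with $c=6$.

\begin{theorem}\label{t:csp}
Let Assumption \ref{a:csp} hold, and let $1/n\le\rho\le n^{-\gamma}$ for some fixed $\gamma>0$. For each $K\ge4$ there is a symmetric $B\in\{\frac12,1,\frac32\}^{K\times K}$ with the following property. Fix $0<\epsilon\le1/(240K^2)$ and an integer $L$. If a polynomial-time estimator attains accuracy $\epsilon$ with $L$ classes, for $\hat\theta=\rho B$ and all $P$ of expected density $\rho$, then
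\[
L\ge c_0\,e^{c_0K}\log(1/\epsilon),
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

Taking $\epsilon$ proportional to $d^{-1/2}$ in the two theorems gives the cost of \eqref{e:choi2}.

\begin{corollary}
Let Assumption \ref{a:csp} hold. Fix $K\ge4$, $c=6$, and a constant $C_1$ that is sufficiently large in terms of $K$. For fixed rational $d$, let $L(d)$ be the least number of classes with which a polynomial-time estimator attains accuracy $C_1/\sqrt d$ under Assumptions \ref{a:rho} and \ref{a:theta}. For all sufficiently large $d$,
\[
\tfrac13c_0\,e^{c_0K}\log d\ \le\ L(d)\ \le\ 2^{CK}\log d .
\]
\end{corollary}

Theorem \ref{t:pc} treats polynomially small errors. In particular, it applies to \eqref{e:choi2} whenever $d$ grows as a power of $n$.

\begin{theorem}\label{t:pc}
Let Assumption \ref{a:pc} hold, let $1/n\le\rho\le1/2$, and fix $\gamma\in(0,1]$. Consider all pairs $(P,\hat\theta)$ with $K=3$ in which the entries of $\hat\theta$ and the off-diagonal entries of $P$ lie in $[\rho/2,3\rho/2]$. No polynomial-time estimator attains accuracy $n^{-\gamma}$ on this family with $o(\log n)$ classes.
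\end{theorem}

Theorem \ref{t:sdp} is unconditional. It shows that $\tilde P$ can outperform every blockmodel of the size allowed in Theorem \ref{t:up}.

\begin{theorem}\label{t:sdp}
Let $K\ge48$ and $2/n\le\rho\le1/2$. There is a symmetric $B\in\{\frac12,1,\frac32\}^{K\times K}$ with the following property. For every integer $h\ge16$ and infinitely many $n$, there is a $P$ with off-diagonal entries in $[\rho/2,3\rho/2]$ such that:
\begin{enumerate}
\item[(a)] the program \eqref{e:sdp} with $\hat\theta=\rho B$ gives $R(\tilde P)=O_P(d^{-1/2})$, with constants depending only on $K$;
\item[(b)] every blockmodel $Q$ with at most $h^{K/192}$ classes has $R(Q)\ge1/(24h)$.
\end{enumerate}
\end{theorem}

For large fixed $d$, take $h$ to be a small multiple of $\sqrt d$. Then a blockmodel with risk $R(\tilde P)+O(d^{-1/2})$ needs $d^{\Omega(K)}$ classes, however it is computed.

\paragraph{Remark}
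The obstacles in Theorems \ref{t:csp} and \ref{t:pc} are computational, and the proofs apply even if the estimator is handed $P$. The hard networks of Theorem \ref{t:csp} have unbounded $P_{ij}/\rho$, with a fixed table $\hat\theta/\rho$. Those of Theorem \ref{t:pc} have bounded $P_{ij}/\rho$, with a table whose contrast vanishes as $n$ grows. Both are permitted in \cite[Theorem 1]{Choi}. When $d\to\infty$ more slowly than every power of $n$, our lower bounds show only that the number of classes must be unbounded. We prove no lower bound for $K=2$.

\section{Examples}\label{s:ex}

Each network below is specified by a finite set of \emph{atoms} with rational masses summing to one, and a symmetric function $W$ on pairs of atoms. For $n$ a multiple of a common denominator $n_0$ of the masses, an atom of mass $\mu$ becomes $\mu n$ nodes. For $i\ne j$, we let $P_{ij}$ be $\rho$ times the value of $W$ at the atoms of $i$ and $j$.

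\subsection{A Network Built from Constraints}\label{s:ex1}

Let $q=\lfloor(K-1)/3\rfloor$, so that $q\ge K/6$. The table $B$ has $q+1$ \emph{row labels} $0,1,\dots,q$ and $2q$ \emph{column labels} $(\omega,\sigma)\in[q]\times\{\pm1\}$. Put
\[
B_{\omega,(\omega,\sigma)}=B_{(\omega,\sigma),\omega}=1+\sigma/2\qquad(\omega\in[q]).
\]
All other entries equal one, including those of any spare labels.

Take an instance of Hadamard constraints of order $r=2m$. A \emph{view} is a pair consisting of a constraint $(\lambda_t)$ and a shift $g\in\mathbb F_2^r$. Its literals are $(-1)^{g\cdot t}\lambda_t$. For each \emph{scale} $k\in\{m+1,\dots,2m\}$, let $\mathcal T_k$ be the set of nonzero $t$ supported on the first $k$ coordinates. Put $D_k=|\mathcal T_k|=2^k-1$ and $\Sigma=\sum_kD_k$, so that $\Sigma<2\cdot4^m$.

Define the joint law $\nu$ of a row atom and a column atom as follows.
\begin{enumerate}
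\item Choose a scale $k$ with probability $D_k/\Sigma$, and $q$ independent uniform views. The row atom is the scale together with these views.
\item Choose $(\omega,t)$ uniformly from $[q]\times\mathcal T_k$. The column atom is $(\omega,\lambda)$, where $\lambda$ is the $t$-th literal of the $\omega$-th view.
\end{enumerate}
Give the row and column atoms half of their marginal probabilities $\nu_1$ and $\nu_2$ as masses, and discard atoms of mass zero. Let $W=\nu/(\nu_1\nu_2)$ between rows and columns, and $W=1$ within each side. The expected density is exactly $\rho$. We may take $n_0=2q\Sigma(2^r\Delta N)^q$, and then $W\le n_0$.

A row atom of scale $k$ sees $qD_k$ columns. Given a good assignment, a fraction of order $q2^{-k}$ of these rows have a view that is entirely true on $\mathcal T_k$, and one set of labels describes such rows at all scales. In a random instance, the rows show only sampling fluctuations, whose size depends on $k$. Lemma \ref{l:info} will show that a class can exploit these fluctuations at only a bounded effective number of scales, and that the benefit at each scale is logarithmic in the number of classes spent there.

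\subsection{A Network Built from a Planted Clique}\label{s:ex2}

Given a graph on $N$ vertices, let $m=\lfloor\frac15\log_2N\rfloor$. Discard fewer than $2^m$ vertices so that the remaining number, again called $N$, is divisible by $2^m$. Let $M\in\{\pm1\}^{N\times N}$ equal $1$ on edges and on the diagonal, and $-1$ elsewhere.

For $j\in[m]$, let $H_j$ be the $N\times N$ block diagonal matrix whose blocks are $\pm1$ Hadamard matrices of order $2^j$. Thus $H_j^TH_j=2^jI$. The atoms are the pairs $(j,u)\in[m]\times[N]$, with masses $2^{-j}/N'$, where $N'=N(1-2^{-m})$. With $\eta=N^{-4}$, set
\[
E_{(j,u),(l,v)}=(H_jMH_l^T)_{uv},\qquad W=1+\eta E,\qquad \hat\theta_{ab}=\rho(1+\eta ab)
\]
for $a,b\in\{-1,0,1\}$. For large $N$ we have $\|E\|_\infty\le4^m\le\sqrt N$.

\subsection{A Network That the Semidefinite Program Fits Exactly}\label{s:ex3}

Let $q$ be the largest power of two with $3q\le K$, and put $k=q/16$, so that $k>K/96$. The column labels are the $q$ elements $y$ of $\mathbb F_2^{\log_2q}$. The row labels are the $2(q-1)$ pairs $(\sigma,\chi)$ of a sign and a nontrivial character. Let $B$ equal $1+\sigma\chi(y)/2$ between $(\sigma,\chi)$ and $y$, and equal one elsewhere.

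The row atoms are the words $x\in[h]^k$, and the column atoms are the pairs $(\omega,v)\in[k]\times[h]$. Each side carries the uniform measure of total mass $1/2$. Let
\[
S_{x,(\omega,v)}=2\cdot1\{x_\omega=v\}-1.
\]
Put $W=1+S/2$ between the sides and $W=1$ within them.

\appendix

\section{Proof of Theorem \ref{t:up}}

\subsection{Intermediate Results}

Let $\mathcal Y$ be the set of $K$-class matrices with entries in $[-\beta,\beta]$, and put $r_t=2^{-t}\beta$. Every centre $Y^t$ lies in $\mathcal Y$. Writing $B_{z_iz_j}=\ip{B_{z_i\cdot},e_{z_j}}$ shows that $\gamma_2(Y)\le\Lambda/2$ for $Y\in\mathcal Y$.

Lemma \ref{l:fit} says that a fit far from a competitor has likelihood to spare, while a fit near the competitor improves the centre.

\begin{lemma}\label{l:fit}
If $Y^*\in\mathcal Y$ and $\|Y^t-Y^*\|\le r_t$, then
\[
\ell_A(\hat Y^t)\ge\ell_A(Y^*)+\frac\kappa2\|\hat Y^t-Y^*\|^2,\qquad
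\|Y^{t+1}-Y^*\|\le C_0\|\hat Y^t-Y^*\|.
\]
\end{lemma}

Lemma \ref{l:round} bounds the loss from rounding on the same scale.

\begin{lemma}\label{l:round}
A candidate $Y'$ from round $t$ has $K(t+1)16^s$ classes and satisfies $\|Y'\|_\infty\le3\Lambda$. In expectation over the signs,
\[
\E\,\ell_A(Y')\ge\ell_A(\hat Y^t)-\frac{\kappa r_t^2}{8C_0^2}.
\]
Moreover, $\sum_ih_i\le2n$.
\end{lemma}

Lemma \ref{l:conc} transfers the likelihood from $A$ to $P$, at no cost in the number of scales.

\begin{lemma}\label{l:conc}
With probability at least $1-e^{-n}$, every $Y\in\mathcal Y$ and every possible candidate $Y$ satisfy $|\ell_A(Y)-\ell_P(Y)|\le C\sqrt{K/d}$, where $C$ depends only on $c$.
\end{lemma}

\subsection{Proof of Theorem \ref{t:up}}

The number of classes follows from Lemma \ref{l:round}, since $s=O(K)$ and $t\le T$. The running time is polynomial by construction.

Fix $A$, and let $Y^*$ maximize $\ell_A$ over $\mathcal Y$. Let $t$ be the first index with $\|\hat Y^t-Y^*\|>r_t/(2C_0)$, or let $t=T$ if there is none. Initially $\|Y^0-Y^*\|\le r_0$. By the second inequality of Lemma \ref{l:fit} and induction, $\|Y^u-Y^*\|\le r_u$ for all $u\le t$.

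Now combine Lemmas \ref{l:fit} and \ref{l:round} at round $t$. If $\|\hat Y^t-Y^*\|>r_t/(2C_0)$, the surplus in the first covers the loss in the second. Otherwise $t=T$, and the loss is at most $\kappa\beta^2\epsilon^2/8\le\epsilon/8$. In both cases,
\[
\E\,\ell_A(Y')\ge\ell_A(Y^*)-\epsilon/8 .
\]

We always have $\ell_A(Y')\le3\Lambda/\rho\le3\Lambda n$, and $\ell_A(Y^*)\ge\ell_A(0)\ge-1$. By Markov's inequality, one candidate from round $t$ satisfies $\ell_A(Y')\ge\ell_A(Y^*)-\epsilon/2$ with probability at least
\[
\frac{3\epsilon/8}{3\Lambda n+2}\ge\frac1{16\Lambda n^2}.
\]
The selected candidate therefore satisfies that inequality with probability at least $1-e^{-n}$.

Finally, $R(Q(Y))+\ell_P(Y)$ does not depend on $Y$. Under Assumption \ref{a:theta}, every matrix $(\hat\theta_{z_iz_j})$ equals $Q(Y)$ for some $Y\in\mathcal Y$. Applying Lemma \ref{l:conc} to that $Y$ and to the selected candidate completes the proof. \qed

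\subsection{Proof of Lemmas \ref{l:fit}, \ref{l:round}, and \ref{l:conc}}

\begin{proof}[Proof of Lemma \ref{l:fit}]
The matrix $Y^*-Y^t$ has rank at most $2K$, so its trace norm is at most $\sqrt{2K}\,nr_t\le n2^{-t}\Lambda$. Its $\gamma_2$ norm is at most $\Lambda$. Hence $Y^*$ is feasible for \eqref{e:prog}. On $[-\beta,\beta]$ we have $\psi''(y)=e^y/(1+\rho e^y)^2\ge\kappa$. Thus $\ell_A$ is $\kappa$-strongly concave with respect to $\|\cdot\|$ on the convex feasible set, which gives the first inequality.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on the clusters of Step 3, so that $Y^{t+1}=\Pi\hat Y^t\Pi$. Since $Y^*$ has at most $K$ distinct rows,
\[
\|\hat Y^t-\Pi\hat Y^t\|\le\sqrt{C_{\rm km}}\,\|\hat Y^t-Y^*\|.
\]
By symmetry of $\hat Y^t$, we have $\|\hat Y^t-\Pi\hat Y^t\Pi\|\le2\|\hat Y^t-\Pi\hat Y^t\|$. The triangle inequality gives the second claim.
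\end{proof}

\begin{proof}[Proof of Lemma \ref{l:round}]
The matrix \eqref{e:round} is symmetric. It depends on node $i$ only through its class in $Y^t$, the number $\min(h_i,t)$, and its $4s$ signs. This gives the number of classes. Also $\|Y'\|_\infty\le\beta+2\Lambda\le3\Lambda$.

By minimality, $4^{h_i}\le1+4|U_i|^2/(2^{-t}\Lambda)$. Hence $\sum_i4^{h_i}\le5n$. Since $3h\le4^h-1$ for integers $h\ge0$, this implies $\sum_ih_i\le2n$.

Put $\xi_{ij}=Y'_{ij}-\hat Y^t_{ij}$. By (I), (II) and the symmetry of $Z$, we have $\E\xi_{ij}=0$. Each summand in \eqref{e:round} lies in $[-2,2]$, so Hoeffding's lemma gives
\[
\E e^{\xi_{ij}}\le e^{v_{ij}/2},\qquad v_{ij}=\frac{4\Lambda^2}s\min(1,4^{h_i+h_j-t})\le1.
\]
The function $e^y-\psi(y)$ is convex on $\mathbb R$. Jensen's inequality therefore yields
\[
\E\psi(Y'_{ij})-\psi(\hat Y^t_{ij})\le e^{\hat Y^t_{ij}}\big(\E e^{\xi_{ij}}-1\big)\le e^\beta v_{ij}.
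\]
The linear part of $\ell_A$ is unchanged in expectation. The expected loss is thus at most
\[
\frac{4e^\beta\Lambda^24^{-t}}s\Big(\frac1n\sum_i4^{h_i}\Big)^2\le\frac{400e^\beta Kr_t^2}s\le\frac{\kappa r_t^2}{8C_0^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:conc}]
Let $\mathcal G$ consist of all matrices $G_{ij}=\sigma_i\tau_j\phi(h_i+h_j)$, where $\sigma,\tau\in\{\pm1\}^n$, the $h_i$ are nonnegative integers with sum at most $2n$, and $\phi$ is one of the functions
\[
x\mapsto2^{x-t}1\{x<t\},\qquad x\mapsto1\{x\ge t\}\qquad(0\le t\le T).
\]
This family is deterministic and closed under negation. Its entries are bounded by one, and $|\mathcal G|\le2(T+1)4^n\binom{3n}n=e^{O(n)}$.

For fixed $G$, the sum $\sum_{i,j}(A_{ij}-P_{ij})G_{ij}$ consists of independent centred terms indexed by $i<j$. They are bounded by $2$ and have total variance at most $2cn^2\rho$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-n}$ all these sums are $O(\sqrt{n^3\rho}+n)=O(n^2\rho/\sqrt d)$.

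Sign rounding shows that $\mathcal Y\subset\Lambda\operatorname{conv}\mathcal G$. By \eqref{e:round} and Lemma \ref{l:round}, every candidate then lies in $5\Lambda\operatorname{conv}\mathcal G$. The claim follows because $\ell_A(Y)-\ell_P(Y)=(n^2\rho)^{-1}\sum_{i,j}(A_{ij}-P_{ij})Y_{ij}$.
\end{proof}

\section{Proof of Theorems \ref{t:csp} and \ref{t:pc}}

\subsection{Intermediate Results}

Define the \emph{gain} of $Q$ as $\Gamma(Q)=R(\rho\mathbf 1\mathbf 1^T)-R(Q)$.

Both proofs turn an estimator into the following test. Build $P$ from the input, with $n$ polynomial in $N$. Run the estimator on $N$ independent samples $A$. Accept if some output has $L$ classes and gain above a given threshold. The gain can be evaluated because the test knows $P$.

If some labelling of $\hat\theta$ has gain exceeding the threshold by more than the estimator's accuracy, the test accepts with probability at least $1-2^{-N}$. If every $L$-class blockmodel has gain below the threshold, it rejects. The margins below leave room for finite-precision arithmetic.

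Lemma \ref{l:info} is the source of both factors in Theorem \ref{t:csp}. It uses the scales, the sets $\mathcal T_k$, and the numbers $D_k$ and $\Sigma$ of Section \ref{s:ex1}.

\begin{lemma}\label{l:info}
Let $\mathbf b=(b_{\omega t})_{\omega\in[q],\,t\in\mathcal T_{2m}}$ have independent, finitely valued entries, with $b_{\omega t}\sim\pi_\omega$. Independently choose a scale $k$ with probability $D_k/\Sigma$. Let $a\in[L]$ be any randomized function of $(k,\mathbf b)$. Given all of these, choose $(\omega,t)$ uniformly from $[q]\times\mathcal T_k$, and put $b=b_{\omega t}$. Then
\[
I(a;b)\le\frac{2m}{q\Sigma}\log\Big(1+\frac{6L}m\Big).
\]
\end{lemma}

Lemma \ref{l:null} plays the same role for Section \ref{s:ex2}. We view $E$ as an $n\times n$ matrix through the atoms of the nodes.

\begin{lemma}\label{l:null}
Let the input graph be $G(N,1/2)$, and let $1\le L\le m$. With probability $1-o(1)$, every $L$-class matrix $F$ satisfies
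\[
N'^2\big(\|E\|^2-\|E-F\|^2\big)\le CNmL,
\]
where $C$ is an absolute constant.
\end{lemma}

We will use two standard facts. First, a symmetric matrix with independent uniform signs above the diagonal and ones on it has operator norm at most $3\sqrt N$ with probability $1-o(1)$. Second, by Talagrand's inequality \cite{Tal}, a convex $1$-Lipschitz function $f$ of independent uniform signs satisfies $\mathbb P(f>\E f+C\sqrt x)\le e^{-x}$ for $x\ge1$.

\subsection{Proof of Theorems \ref{t:csp} and \ref{t:pc}}

\begin{proof}[Proof of Theorem \ref{t:csp}]
Let $m=\lfloor\log_4(1/(240\epsilon))\rfloor$. The bound on $\epsilon$ gives
\[
m\ge2,\qquad 2^{m+1}\ge q,\qquad \log(1/\epsilon)\le5m,\qquad \epsilon\le\frac1{120\Sigma}.
\]
Since $q\ge\max(1,K/6)$, it suffices to prove $L>\frac m6(e^{q/160}-1)$. Suppose instead that
\begin{equation}\label{e:few}
\log(1+6L/m)\le q/160 .
\end{equation}
Use the network of Section \ref{s:ex1}, with a constant $\Delta$ chosen below. Take $n$ to be a multiple of $n_0$, polynomial in $N$, and large enough that $\rho n_0^2\to0$. In particular, the entries of $P$ are probabilities. We run the test with threshold $m/(80\Sigma)$.

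\emph{Instances with a good assignment.}
Let $x$ satisfy at least half of the constraints. Give the column atom $(\omega,\lambda)$ the label $(\omega,x(\lambda))$. Call a view \emph{good at scale $k$} if $x$ satisfies its constraint and all its literals indexed by $\mathcal T_k$ have value $+1$.

For a satisfied constraint, goodness fixes exactly the first $k$ coordinates of the shift. A uniform view is therefore good with some probability $p_k\in[2^{-k-1},2^{-k}]$. Label a row atom by the index of its first good view, or by $0$ if there is none. Since $qp_k\le1$, a row of scale $k$ has a nonzero label with probability
\[
1-(1-p_k)^q\ge qp_k/2\ge q2^{-k-2}.
\]

Write $B$ for the table evaluated at the labels of a row atom and a column atom. Pairs on opposite sides form half of all pairs, and $B=1$ on the rest. Expanding $\log(1-\rho B)$ shows that this labelling has gain
\[
\tfrac12\big[\E_\nu\log B-\E_{\nu_1\otimes\nu_2}(B-1)\big]+o(1).
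\]
The second expectation is zero, because the uniform shift gives $(\omega,\lambda)$ and $(\omega,-\lambda)$ equal mass. Under $\nu$, a row with a nonzero label has $B=3/2$ with probability $1/q$, and has $B=1$ otherwise. Hence
\[
\E_\nu\log B\ge\sum_k\frac{D_k}\Sigma\,2^{-k-2}\log\frac32\ge\frac m{20\Sigma}.
\]
After subtracting $\epsilon$, the gain is at least $m/(60\Sigma)-o(1)$. So the test accepts with probability $1-o(1)$.

\emph{Random instances.}
Fix $\delta>0$. Consider a map from the $2N$ literals to $[L]$, with label frequencies $\pi$, and a set $\mathcal E$ of label tuples indexed by $\mathcal T_{2m}$. For each constraint, record the fraction of its views whose label tuple lies in $\mathcal E$. These fractions are independent, lie in $[0,1]$, and have mean $\pi^{\otimes D_{2m}}(\mathcal E)$. By Hoeffding's inequality, their average deviates from this mean by more than $\delta$ with probability at most $2e^{-2\delta^2\Delta N}$.

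There are $L^{2N}$ maps and a constant number of sets $\mathcal E$. Choose $\Delta>\delta^{-2}\log L$. Then, with probability $1-o(1)$, the label tuple of a uniform view is within $\delta$ of its product law in total variation, simultaneously for all maps. Work on this event.

Take any blockmodel $Q$ with $L$ classes. Pairs within a side contribute at most $o(1)$ to its gain, since $P_{ij}=\rho$ there for $i\ne j$. Draw a pair of atoms from $\nu$ and a uniform node in each, and let $a$ and $b$ be the classes of these nodes. Between the row nodes of class $a$ and the column nodes of class $b$, the average of $P$ is $\rho w$, where $w=\mathbb P(a,b)/(\mathbb P(a)\mathbb P(b))\le n_0$. This average is the best table entry for the block, and its gain per pair is
\[
\frac{KL(\rho w,\rho)}\rho\le w\log w+1-w+\frac{\rho(w-1)^2}{1-\rho}.
\]
Summing over blocks gives $\Gamma(Q)\le\frac12I(a;b)+o(1)$.

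Mutual information is convex in the channel from column atoms to $b$. To bound it, we may therefore assume that $b$ is a function of the column atom. This function consists of $q$ maps on the literals, with frequencies $\pi_1,\dots,\pi_q$. Let $b_{\omega t}$ be the label that the $\omega$-th map gives to the $t$-th literal of the $\omega$-th view.

The array $\mathbf b$ is independent of $k$. Since the views are independent, its law is within $q\delta$ of the product law in Lemma \ref{l:info}. Replace it by that product law, keeping the conditional law of $a$ given $(k,\mathbf b)$ and extending it arbitrarily where it is undefined. This moves the law of $(a,b)$ by at most $q\delta$.

Mutual information is uniformly continuous on the set of laws on $[L]^2$. We can thus choose $\delta$, depending only on $q$, $m$ and $L$, so that $I(a;b)$ moves by at most $m/(240\Sigma)$. Lemma \ref{l:info} and \eqref{e:few} now give
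\[
\Gamma(Q)\le\frac12\Big(\frac m{80\Sigma}+\frac m{240\Sigma}\Big)+o(1)=\frac m{120\Sigma}+o(1).
\]
So the test rejects, contradicting Assumption \ref{a:csp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pc}]
Suppose an estimator attains accuracy $n^{-\gamma}$ with $L=o(\log n)$ classes. Use the network of Section \ref{s:ex2}, where $n_0=N(2^m-1)$, and let $n$ be the least multiple of $n_0$ with $n^{-\gamma}\le N^{-11}$. Decreasing $\gamma$ if needed, we may take it rational. Then $L=o(m)$. Put
\[
k=\big\lceil\sqrt N\,(L/m)^{1/4}\big\rceil,
\]
so that $k=o(\sqrt N)$ and $NmL=o(m^2k^2)$.

By Taylor's theorem, $KL(p,p')=(p-p')^2/(2\xi(1-\xi))$ for some $\xi$ between $p$ and $p'$. Consequently, uniformly over $\|F\|_\infty\le\sqrt N$,
\begin{equation}\label{e:quad}
\Gamma\big(\rho(1+\eta F)\big)=\zeta\Big[N'^2\big(\|E\|^2-\|E-F\|^2\big)+o(1)\Big],\qquad \zeta=\frac{\eta^2}{2(1-\rho)N'^2}.
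\end{equation}
Indeed, $\zeta$ has order $N^{-10}$, the Taylor error is $O(\eta^3N^{3/2})$, and the diagonal contributes $O(1/n)$. The accuracy $n^{-\gamma}$ is also $o(\zeta)$. Run the test with threshold $\zeta m^2k^2/8$.

Suppose first that the graph is $G(N,1/2)$. Truncating the entries of a blockmodel to the interval with endpoints $\rho(1\pm\eta\sqrt N)$ does not increase its off-diagonal risk. By \eqref{e:quad} and Lemma \ref{l:null}, with probability $1-o(1)$ every $L$-class blockmodel has gain at most $O(\zeta NmL)$. So the test rejects.

Now suppose that a clique is planted. Keep one clique vertex from each diagonal block of $H_m$ that the clique meets. The expected number of clique pairs sharing a block is $O(k^22^m/N)=o(k)$, and only $o(k)$ vertices were discarded. With probability $1-o(1)$, the retained set $\mathcal C$ therefore has size $k'\ge k/2$.

Label the atom $(j,u)$ by $x_{(j,u)}=(H_j\mathbf 1_{\mathcal C})_u\in\{-1,0,1\}$, and take $F=xx^T$ on the nodes. Since $H_j^TH_j=2^jI$ and $\mathbf 1_{\mathcal C}^TM\mathbf 1_{\mathcal C}=k'^2$,
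\[
\frac{N'^2}{n^2}\sum_{i,i'}E_{ii'}F_{ii'}=m^2k'^2,\qquad N'^2\|F\|^2=m^2k'^2 .
\]
By \eqref{e:quad}, this labelling of $\hat\theta$ has gain at least $\zeta(m^2k^2/4-o(1))$. So the test accepts with probability $1-o(1)$, contradicting Assumption \ref{a:pc}.
\end{proof}

\subsection{Proof of Lemmas \ref{l:info} and \ref{l:null}}

\begin{proof}[Proof of Lemma \ref{l:info}]
The law of $b$ is $\bar\pi=\frac1q\sum_\omega\pi_\omega$. For each value $u$ that $a$ takes with positive probability, define
\[
f_u(v)=\frac{\mathbb P(b=v\mid a=u)}{\bar\pi(v)},\qquad J_{uk}=\prod_{\omega\in[q]}\prod_{t\in\mathcal T_k}f_u(b_{\omega t}).
\]
Averaging over $(\omega,t)$, and using the independence of $k$ and $\mathbf b$,
\begin{equation}\label{e:info}
I(a;b)=\E\log f_a(b)=\sum_k\frac{D_k}\Sigma\cdot\frac{\E[\log J_{ak}\mid k]}{qD_k}\le\frac1{q\Sigma}\sum_k\E\log\max_uJ_{uk}.
\end{equation}

Since $\frac1q\sum_\omega\E_{\pi_\omega}f_u=1$, the arithmetic--geometric mean inequality gives $\E J_{uk}\le1$. By independence, $\E\sqrt{J_{uk}}=e^{-x_uD_k}$ for some $x_u\in[0,\infty]$ that does not depend on $k$. It follows that
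\[
\E\big(\sqrt{J_{uk}}-1\big)^2\le2-2e^{-x_uD_k}\le2x_uD_k,
\]
and hence
\[
\alpha_{uk}:=\E\big(\sqrt{J_{uk}}-1\big)_+\le\min\big(\sqrt{2x_uD_k},\ e^{-x_uD_k}\big).
\]
Use the first bound when $x_uD_k\le1$ and the second otherwise. Since $D_{k+1}\ge2D_k$,
\[
\sum_k\alpha_{uk}\le\frac{\sqrt2}{1-2^{-1/2}}+\sum_{j\ge0}e^{-2^j}<6 .
\]

Finally, $\log\max_uJ_{uk}\le2\log\big(1+\sum_u(\sqrt{J_{uk}}-1)_+\big)$. Apply Jensen's inequality to the expectation, and then to the average over the $m$ scales:
\[
\sum_k\E\log\max_uJ_{uk}\le2\sum_k\log\Big(1+\sum_u\alpha_{uk}\Big)\le2m\log\Big(1+\frac{6L}m\Big).
\]
Substitution in \eqref{e:info} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:null}]
Allow the rows and columns of $F$ to have different partitions, and allow an asymmetric table. This can only increase the maximum. For a fixed table, the objective is bilinear in the proportions with which atoms are divided among row classes and among column classes. We may therefore assume that neither partition splits an atom.

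For a nonempty row class $a$, let $S_{aj}=\{u:(j,u)\text{ has class }a\}$, and put
\[
\mu_{aj}=|S_{aj}|/N,\qquad t_a=\sum_j2^{-j}\mu_{aj}.
\]
Let $U$ have one column in $\mathbb R^{mN}$ for each such class, with $j$-th block $2^{-j/2}\mathbf 1_{S_{aj}}/\sqrt{Nt_a}$. These columns are orthonormal. Define $V$ in the same way from the column classes. Let $O$ be the $mN\times N$ matrix that stacks the orthogonal matrices $O_j=2^{-j/2}H_j$, so that $\|O\|_\op=\sqrt m$. The best table consists of block averages, and for it
\[
N'^2\big(\|E\|^2-\|E-F\|^2\big)=\|U^TOMO^TV\|_F^2 .
\]

Call $(a,j)$ \emph{early} if $2^jt_a<1$, and \emph{late} otherwise. Split $U=U^{\rm e}+U^{\rm l}$ accordingly, and split $V$ likewise. All four parts have operator norm at most one, since their columns have disjoint supports.

\emph{Late blocks.} Block $(a,j)$ has length at most $(2^jt_a)^{-1/2}$. Summing this geometric series over late $j$ shows that each column of $O^TU^{\rm l}$ has length at most $4$. The same holds for $V^{\rm l}$. On the event $\|M\|_\op\le3\sqrt N$,
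\[
\|(U^{\rm l})^TOMO^TV\|_F+\|(U^{\rm e})^TOMO^TV^{\rm l}\|_F\le24\sqrt{NmL}.
\]

\emph{Early blocks.} Let $U_j$ have as columns the normalized indicators of the nonempty sets $S_{aj}$ with $(a,j)$ early. Let $\varphi_j$ be the sum of $\mu_{aj}\log(e/\mu_{aj})$ over these sets. Define $V_l$ and $\varphi'_l$ likewise. The function $\mu\log(e/\mu)$ is increasing on $(0,1]$, and $\mu_{aj}\le2^jt_a$. Hence
\[
\sum_j\varphi_j\le L\sum_{i\ge0}2^{-i}(1+i\log2)\le4L,
\]
and the same bound holds for $\sum_l\varphi'_l$. The columns of $U^{\rm e}$ lie in the range of the block diagonal matrix with blocks $U_j$, and similarly for $V^{\rm e}$. Therefore
\begin{equation}\label{e:early}
\|(U^{\rm e})^TOMO^TV^{\rm e}\|_F^2\le\sum_{j,l}\|U_j^TO_jMO_l^TV_l\|_F^2 .
\end{equation}

Fix $j$, $l$, and two families of at most $L$ disjoint sets. Then $\|U_j^TO_jMO_l^TV_l\|_F$ is a convex $\sqrt2$-Lipschitz function of the independent signs in $M$, with second moment at most $3L^2$. The sizes of the sets can be chosen in at most $(N+1)^{2L}$ ways. Given the sizes, the sets can be chosen in at most $e^{N(\varphi_j+\varphi'_l)}$ ways.

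Apply Talagrand's inequality with $x=N(\varphi_j+\varphi'_l)+(2L+1)\log(N+1)$, and take a union bound. Outside an event of probability $m^2/(N+1)$, all choices satisfy
\[
\|U_j^TO_jMO_l^TV_l\|_F^2\le C\big[N(\varphi_j+\varphi'_l)+\log^2N\big].
\]
The right side of \eqref{e:early} is then $O(NmL+m^2\log^2N)=O(NmL)$. Together with the bound for late blocks, this proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{t:sdp}}

Use the network of Section \ref{s:ex3}, with $n$ any multiple of $2kh^k$, and write $q'=q-1$.

\begin{proof}[Proof of (a)]
Let $e_0$, $e_*$ and the $e_{(\omega,v)}$ be orthonormal. For a row node $i$ with atom $x$ and a column node $j$ with atom $(\omega,v)$, put
\[
U_i=\sqrt{2/q'}\,\Big(2\sum_{\omega'}e_{(\omega',x_{\omega'})}-e_*\Big),\qquad V_j=\frac{e_{(\omega,v)}+e_*}{\sqrt2}.
\]
Then $|U_i|^2=2(4k+1)/q'\le1$, $\ip{V_j,V_{j'}}\in[0,1]$, and $\ip{U_i,V_j}=S_{ij}/\sqrt{q'}$.

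Let $f_\chi$ be orthonormal vectors indexed by the nontrivial characters, and let $w$ be the unit vector $q'^{-1/2}\sum_\chi e_0\otimes f_\chi$. Define
\[
w_{i,(\sigma,\chi)}=\frac{(e_0+\sigma U_i)\otimes f_\chi}{2\sqrt{q'}},\qquad
w_{j,y}=\frac1q\Big(w+\sum_\chi\chi(y)\,V_j\otimes f_\chi\Big).
\]
Assign the zero vector to every other pair of a node and a label. The vectors of each node sum to $w$. Their inner products are
\begin{align*}
\ip{w_{i,(\sigma,\chi)},w_{i',(\sigma',\chi')}}&=\frac{1\{\chi=\chi'\}}{4q'}\big(1+\sigma\sigma'\ip{U_i,U_{i'}}\big),\\
\ip{w_{j,y},w_{j',y'}}&=\frac1{q^2}\Big(1+\ip{V_j,V_{j'}}\big(q\,1\{y=y'\}-1\big)\Big),\\
\ip{w_{i,(\sigma,\chi)},w_{j,y}}&=\frac1{2qq'}\big(1+\sigma\chi(y)S_{ij}\big).
\end{align*}
All are nonnegative, so the Gram matrix $X$ belongs to $\mathcal X$.

The third expression vanishes unless $\sigma\chi(y)=S_{ij}$. Within each side, both $P$ and the relevant entries of $\hat\theta$ equal $\rho$. Hence, for $i\ne j$, the block $X^{(ij)}$ is supported on pairs $(a,b)$ with $\hat\theta_{ab}=P_{ij}$. Only the diagonal contributes to the objective in \eqref{e:choi1}, and it contributes $O(1/n)$. This proves (a).
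\end{proof}

\begin{proof}[Proof of (b)]
Let $Q$ have $L\le h^{K/192}\le h^{k/2}$ classes. Choose a uniform row node, with atom $x$ and class $a$. Put $p_\omega=\E\max_v\mathbb P(x_\omega=v\mid a)$. Fano's inequality gives $I(x_\omega;a)\ge p_\omega\log h-\log2$. The coordinates of $x$ are independent, so $\sum_\omega I(x_\omega;a)\le\log L$. Since $h\ge16$, the average of the $p_\omega$ is at most $3/4$.

Truncate $Q$ to $[\rho/2,3\rho/2]$, which does not increase its off-diagonal risk. In a column with atom $(\omega,v)$, the entry of $P/\rho$ at our row node is $\frac12+1\{x_\omega=v\}$, while the entry of $Q/\rho$ is a function of $a$. The mean squared difference between $P/\rho$ and $Q/\rho$ over row--column pairs is therefore at least
\[
\frac1{kh}\sum_{\omega,v}\E\operatorname{Var}\big(1\{x_\omega=v\}\mid a\big)\ge\frac1{kh}\sum_\omega(1-p_\omega)\ge\frac1{4h}.
\]
For $p,p'\le3\rho/2$ we have $KL(p,p')\ge(p-p')^2/(3\rho)$. Pairs on opposite sides form half of all pairs, so $R(Q)\ge1/(24h)$.
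\end{proof}

\begin{thebibliography}{99}
\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.
\bibitem{BKS} B. Barak, G. Kindler, and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. \emph{ITCS}, 2013.
\bibitem{BL} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
\bibitem{BBH} M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{Choi} D. Choi. A semidefinite program for structured blockmodels. arXiv:1611.05407, 2016.
\bibitem{FC} Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635, 2019.
\bibitem{Fei} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
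\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{HLL} P. Holland, K. Laskey, and S. Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 1983.
\bibitem{HT} D. Hsu and M. Telgarsky. Greedy bi-criteria approximations for $k$-medians and $k$-means. arXiv preprint, 2016.
\bibitem{KMN} T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, and A. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.}, 2004.
\bibitem{KTV} O. Klopp, A. Tsybakov, and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.}, 2017.
\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
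\bibitem{Kri} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.}, 1979.
\bibitem{LWY} B. Liu, J. Wang, and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.
\bibitem{MS} C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. \emph{SODA}, 2008.
\bibitem{OW} S. Olhede and P. Wolfe. Network histograms and universality of blockmodel approximation. \emph{PNAS}, 2014.
\bibitem{PW} A. Perry and A. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605, 2015.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{RS} P. Raghavendra and D. Steurer. How to round any CSP. \emph{FOCS}, 2009.
\bibitem{SS} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
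\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 1995.
\bibitem{Yar} G. Yaroslavtsev. Going for speed: sublinear algorithms for dense $r$-CSPs. arXiv:1407.7887, 2014.
\end{thebibliography}

\end{document}
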